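# Monetizing Mobile Data via Ad Credits: Revenue Guarantees Against Optimal Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile operator can be paid for data in cash or in ad views. We study the joint design of data plans and rewards over all incentive-compatible mechanisms, when each user privately knows its valuation and its disutility for each advertiser's ads. We assume a common concave data utility, linear ad disutility, concave per-user ad revenue, a capacity limit, and no cash payments to users. We analyze *credit rewarding*: every ad is credited at the revenue it brings, and data is sold for credits on a posted tariff, drawn for each user from at most two tariffs.

Suppose that users' exchange rates between any two means of payment differ by at most a factor $H$. Then credit rewarding earns a fraction $1/f$ of the optimal revenue, where $f\ge1$ solves $f-\ln f=1+\ln H$. This holds under arbitrary correlation and for any number of advertisers. With many advertisers and logarithmic or exponential utility, no mechanism designed without knowing how valuations and disutilities are paired guarantees more.

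Without a bound on $H$, we assume that valuations measured in cash and in ads are stochastically increasing in each other. The guarantee is then a tight $1/2$ for a single private ad disutility. It is at least $1/25$ for any number of identical advertisers with independent, identically distributed taste shocks whose logarithms have a log-concave density.

## I. Introduction

Data rewards let an operator earn advertising revenue from its network. Yu, Wei, and Berry [1] modeled this market with a limited capacity and an advertising wear-out effect. They compared Subscription-Aware Rewarding (SAR), which rewards only subscribers, with Subscription-Unaware Rewarding (SUR), which rewards everyone. Both schemes attach a linear reward to one fixed data plan, and all users dislike ads equally. They left open the joint design of plans and rewards, heterogeneous advertisers, and reward rates that vary with the subscription.

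These are parts of one question: *how should an operator sell data when users can pay with both money and attention?* The question is hard when ad disutilities are private. An operator can then use ads to screen users for cash, and fees to screen users for attention. The resulting screening problem has one dimension per advertiser.

We show that a simple rule competes with all such designs. The operator counts each user's cash and ad revenue in one balance, and lets the user's data depend only on that balance. We call this *Credit Rewarding (CR)*. To meet the capacity, the operator may split users at random between two tariffs.

### A. Our Contributions

All results concern the monopoly model of Section II.

**I. Guarantee Under Arbitrary Correlation (Theorem 1):** *If users' exchange rates differ by at most a factor $H$, CR earns a fraction $1/f(H)$ of the optimal revenue.* The bound does not depend on the type distribution, the range of valuations, the number of advertisers, the utility function, the wear-out effect, or the capacity.

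| $H$ | 1 | 1.1 | 2 | 10 | 100 |
|---|---|---|---|---|---|
| $f(H)$ | 1 | 1.50 | 2.68 | 4.89 | 7.64 |

**II. Optimality of the Guarantee (Theorem 2):** *In the worst case, no mechanism beats $1/f(H)$ unless the operator knows how valuations and disutilities are paired.* The worst case uses many advertisers and a slowly growing utility function.

**III. Guarantees Without a Bound on $H$ (Theorem 3 and Proposition 1):** *If valuations in cash and in ads are positively dependent, CR earns half of the optimal revenue when ad disutility is one private number.* This is tight. With identical advertisers and i.i.d. taste shocks satisfying a log-concavity condition, the guarantee is $1/25$ for any number of advertisers.

**IV. Choice of Rewarding Scheme (Proposition 2):** *In the model of [1], CR is exactly optimal when slots can be priced by ad load, while SAR and SUR can lose an unbounded factor.* Under CR, users watch ads first and pay cash second, which reverses the order in SAR.

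### B. Related Work

*1) Fee-Based and Ad-Based Services:* Xiong et al. [2] studied data rewarding contracts for users with several private parameters. DeValve and Pekeč [3] and Ichihashi et al. [4] derived optimal menus for ad-supported platforms. For two-dimensional types, Gutt et al. [5] bounded the loss of discretized menus. Paramahamsa [6] gave conditions under which particular posted prices are optimal for one good and one ad. We know of no earlier worst-case guarantee that covers divisible data, wear-out, capacity, and many private disutilities.

*2) Simple Versus Optimal Mechanisms:* With two correlated goods, simple mechanisms may earn an arbitrarily small fraction of the optimum [7]. Chawla, Teng, and Tzamos [8], building on [9], showed that a price function within a factor $H$ of another recovers a fraction $1/(2\ln 2H)$ of its revenue after random scaling. Theorem 1 uses their scaling idea, and optimizing their scaling range would give $f(H)$ in their setting. That setting has one currency, quasilinear buyers, and no capacity. The new parts here are the reduction of many means of payment to one price function, the treatment of wear-out and capacity at no further loss, and the matching bound against all mechanisms.

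*3) Costly Screening:* Yang [10], [11] and Haghpanah and Hartline [12] showed that extra screening instruments are useless under positive dependence. Lemmas 3 and 4 adapt Yang's reconstruction and downward-sufficiency arguments to concave revenue. In our problem, every means of payment earns revenue. We bound these revenues separately, in the spirit of [13] and the core–tail method of [14].

## II. Model

### A. Network Operator

An operator with capacity $C>0$ serves a unit mass of users and $K$ advertisers. A *payment* is a vector $a=(a_0,a_1,\dots,a_K)\ge0$. Here $a_0$ is cash, and $a_k$ is the number of advertiser $k$'s ads that the user watches. The operator never pays cash to users.

### B. Users

A user privately knows its valuation $\theta>0$ and its disutility $\phi_k>0$ for one ad of advertiser $k$. Let $\phi=(1,\phi_1,\dots,\phi_K)$, so that $\phi_0=1$. The user's payoff from data $z$ and payment $a$ is
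$$\theta u(z)-\phi\cdot a,$$
where $u$ is continuous, concave, and strictly increasing, with $u(0)=0$.

We write $q=u(z)$, $Z=u^{-1}$, and $c=\phi/\theta$. The vector $c$ identifies the type, and the normalized payoff is $q-c\cdot a$.

The type set has *dispersion at most $H$* if
$$\frac{\phi'_k/\phi'_l}{\phi_k/\phi_l}\le H\qquad\text{for any two types and all }k,l\in\{0,\dots,K\}.$$
This places no restriction on $\theta$. For $K=1$, it says that the largest ad disutility is at most $H$ times the smallest. The model of [1] has $H=1$.

### C. Advertisers

The operator's revenue from a payment is
$$R(a)=a_0+r(a_1,\dots,a_K),$$
where $r$ is continuous, concave, and nondecreasing, with $r(0)=0$. Concavity captures wear-out, and advertisers may differ.

In [1], showing $y$ ads to a user is worth $By-Ay^2$ to an advertiser, who therefore buys $y$ slots at price $B-2Ay$. An operator that prices slots by the user's ad load, and may leave slots unsold, has
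$$r=\sum_{k=1}^K\rho(a_k),\qquad \rho(x)=\max_{0\le y\le x}(By-2Ay^2).\tag{1}$$
The pooled sale in [1] earns no more. Suppose users watch $x$ ads in total and a fraction $\eta$ of slots is sold at one price. By [1, Proposition 2], the ad revenue is $\mathbb E[B\eta x-2A\eta^2x^2/K]\le\mathbb E[K\rho(x/K)]$.

### D. Two-Stage Stackelberg Game

In Stage I, the operator announces a mechanism. In Stage II, users choose outcomes.

A *mechanism* measurably assigns a possibly random outcome $(q,a)$ to each type. It must be incentive compatible (IC): no type prefers another type's outcome. It must also be individually rational (IR): no type prefers $(0,0)$. It is *feasible* if $\mathbb E[z]\le C$. Let $\Pi^{\rm OPT}$ be the supremum of $\mathbb E[R(a)]$ over feasible mechanisms. This benchmark includes SAR, SUR, multiple plans, and arbitrary plan-dependent rewards.

Replacing each type's random $(q,a)$ by its mean preserves payoffs. By Jensen's inequality, it neither lowers revenue nor raises data use. Hence deterministic mechanisms suffice when we bound revenue from above.

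## III. Credit Rewarding Under Arbitrary Correlation

A *credit tariff* is a finite list of plans $(z_i,V_i)$ of distinct sizes, including $(0,0)$. A user obtains $z_i$ by making any payment with $R(a)\ge V_i$. A *CR scheme* offers each user a tariff drawn, independently of its type, from at most two credit tariffs. Let $\Pi^{\rm CR}\le\Pi^{\rm OPT}$ be the supremum of revenue over feasible CR schemes. All proofs are in the appendices.

### A. Users' Decisions in Stage II

A type-$c$ user's cost of earning $V$ credits is
$$h_c(V)=\min\{c\cdot a:R(a)\ge V\}.$$
This *credit cost curve* is finite, continuous, convex, and strictly increasing, with $h_c(0)=0$. Its inverse is the concave function
$$Y_c(b)=\max\{R(a):c\cdot a\le b\}.$$
The user chooses the plan that maximizes $u(z_i)-h_c(V_i)$, breaking ties toward the larger plan. The operator receives exactly $V_i$. Thus the performance of a CR scheme depends on the population only through the distribution of the curves $h_c$.

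### B. Operator's Decisions in Stage I

For $\lambda\ge0$, call revenue minus $\lambda z$ the *margin*. Let $\Gamma(\lambda)\ge0$ be the supremum of the expected margin over single credit tariffs.

**Lemma 1.** *Let $\gamma\ge1$. If a feasible mechanism satisfies $\mathbb E[R(a)/\gamma-\lambda z]\le\Gamma(\lambda)$ for every $\lambda\ge0$, then its revenue is at most $\gamma\Pi^{\rm CR}$.*

Let $f(H)$ be the unique solution $f\ge1$ of
$$f-\ln f=1+\ln H.\tag{2}$$

**Theorem 1.** *If the type set has dispersion at most $H$, then $\Pi^{\rm OPT}\le f(H)\,\Pi^{\rm CR}$ for every type distribution and every $K$, $u$, $r$, and $C$.*

The next theorem shows that the loss in Theorem 1 is unavoidable for an operator who does not know the joint distribution. Call $u$ *slowly varying* if $u(2z)/u(z)\to1$ as $z\to\infty$. The logarithmic and exponential utilities of [1] have this property.

**Theorem 2.** *Fix $H>1$, $\epsilon>0$, and a slowly varying $u$. There exist $K$, $C$, and finitely many distributions on a finite type set of dispersion at most $H$, with $r=\sum_ka_k$, such that:*

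*(i) all of them have the same law of $\theta$, the same law of $\phi$, and the same law of $h_c$;*

*(ii) every mechanism that is feasible for all of them earns at most $(1/f(H)+\epsilon)\Pi^{\rm OPT}$ under at least one of them.*

*In particular, the constant in Theorem 1 cannot be lowered uniformly in $K$.*

Hence $1/f(H)$ is exactly the best worst-case ratio for an operator who knows the distribution of credit cost curves, and CR achieves it. Also knowing both marginal distributions does not improve this ratio.

## IV. Credit Rewarding With Aligned Users

We now drop the bound on dispersion. Let $\phi_k=\Phi\varepsilon_k$ for $k\ge1$, where $\Phi$ is a user's general ad aversion and $\varepsilon_k$ is a taste shock. Then $s=\theta/\Phi$ is the user's valuation measured in ads.

We call users *aligned* if two conditions hold:

- the law of $s$ given $\theta$ is stochastically nondecreasing in $\theta$;
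- the law of $\theta$ given $s$ is stochastically nondecreasing in $s$.

We use the following standard consequence of the monotone likelihood ratio property.

**(L)** If $X$ and $N$ are independent and $N$ has a log-concave density, then the law of $X$ given $X+N$ is stochastically nondecreasing in $X+N$.

**Example 1.** Let $\theta$ have any distribution, and let $\Phi=\theta^\beta\xi$ with $\beta\le1$. Suppose that $\xi$ is independent of $\theta$, and that $\ln\xi$ is constant or has a log-concave density. Since $\ln s=(1-\beta)\ln\theta-\ln\xi$, users are aligned. Taking $\beta=0$ covers independent ad aversion with a uniform, exponential, lognormal, or Pareto distribution.

**Theorem 3.** *Suppose that users are aligned. For every $K$, $u$, and $C$, the following hold.*

*(i) If all $\varepsilon_k=1$, then $\Pi^{\rm OPT}\le2\,\Pi^{\rm CR}$ for every $r$.*

*(ii) Let $r=\sum_k\rho(a_k)$ for a common concave $\rho$. Let the $\varepsilon_k$ be i.i.d. and independent of $(\theta,\Phi)$, and let $\ln\varepsilon_k$ have a log-concave density. Then $\Pi^{\rm OPT}\le25\,\Pi^{\rm CR}$.*

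Both the factor $2$ and the threshold $\beta=1$ are exact.

**Proposition 1.** *Let $K=1$, $\varepsilon_1=1$, and $r(x)=x$, and let $u$ be slowly varying.*

*(i) For aligned users, $\Pi^{\rm OPT}/\Pi^{\rm CR}$ can be arbitrarily close to $2$.*

*(ii) If $\Phi=\theta^\beta$ for any fixed $\beta>1$, the ratio is unbounded.*

*(iii) With dispersion at most $H$, the supremum of the ratio is at least $\frac12+\frac14\ln H$.*

Part (iii) shows that the logarithmic growth of $f(H)$ is necessary even with one advertiser.

## V. Comparison Between Rewarding Schemes

We return to the model of [1]. All $\phi_k$ equal a known $\Phi$ for $k\ge1$, the valuation $\theta$ has a density, and ad revenue is given by (1) with $A>0$.

**Proposition 2.** *(i) We have $\Pi^{\rm CR}=\Pi^{\rm OPT}$, and single tariffs approach this value. Under a credit tariff, nobody watches more than $x^*=K\max\{B-\Phi,0\}/(4A)$ ads, and every user who pays cash watches exactly $x^*$.*

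*(ii) Let $u(z)=\ln(1+z)$ and $\theta\sim\mathcal U[0,1]$. The ratio of $\Pi^{\rm CR}$ to the best SAR or SUR revenue is unbounded over the remaining parameters, even if those schemes also optimize the data plan.*

A linear reward pays for every ad at the rate needed to induce the last one. With a strongly concave utility, this gives away the most valuable data for very few ads. A credit tariff sells that data as a block.

## VI. Conclusion

Within our model, crediting ads at their revenue is optimal when ad disutility is known. It has the best worst-case guarantee when disutilities have bounded dispersion and unknown correlation with valuations. Under the assumptions of Theorem 3, it has a constant guarantee without any bound on dispersion.

Three questions remain. We have not found the exact ratio for a fixed number of advertisers. We have not optimized the constant $25$. We also do not address how to compute the best tariff when credit cost curves cross.

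## References

[1] H. Yu, E. Wei, and R. A. Berry, "Monetizing mobile data via data rewards," arXiv:1911.12023, 2019.

[2] Z. Xiong, J. Kang, D. Niyato, P. Wang, H. V. Poor, and S. Xie, "A multi-dimensional contract approach for data rewarding in mobile networks," *IEEE Trans. Wireless Commun.*, vol. 19, no. 9, 2020.

[3] L. DeValve and S. Pekeč, "Optimal price/advertising menus for two-sided media platforms," *Operations Research*, 2022.

[4] S. Ichihashi, D.-S. Jeon, and B.-C. Kim, "Mechanism design for ad-supported platforms," arXiv:2609.12870, 2026.

[5] Gutt et al., "Hit the GAS: Designing optimal generalized ad-supported subscription mechanisms," *Information Systems Research*, doi:10.1287/isre.2025.2329.

[6] K. Paramahamsa, "Screening with advertisements," arXiv:2601.22404, 2026.

[7] S. Hart and N. Nisan, "Selling multiple correlated goods: Revenue maximization and menu-size complexity," *J. Economic Theory*, 2019.

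[8] S. Chawla, Y. Teng, and C. Tzamos, "Buy-many mechanisms are not much better than item pricing," arXiv:1902.10315, 2019.

[9] P. Briest, S. Chawla, R. Kleinberg, and S. M. Weinberg, "Pricing randomized allocations," in *Proc. SODA*, 2010.

[10] F. Yang, "Costly multidimensional screening," arXiv:2109.00487, version of August 2022.

[11] F. Yang, "Screening frontiers," arXiv:2602.20087, 2026.

[12] N. Haghpanah and J. Hartline, "When is pure bundling optimal?" *Review of Economic Studies*, 2021.

[13] S. Hart and N. Nisan, "Approximate revenue maximization with multiple items," *J. Economic Theory*, 2017.

[14] M. Babaioff, N. Immorlica, B. Lucier, and S. M. Weinberg, "A simple and approximately optimal mechanism for an additive buyer," *J. ACM*, 2020.

## Appendix A: Proof of Lemma 1

The best feasible lottery over finitely many given tariffs solves a linear program with two constraints. It therefore needs at most two tariffs. Hence $\Pi^{\rm CR}$ is a concave, nondecreasing, nonnegative function of capacity.

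We may assume it is finite at $C$, and hence everywhere. Let $\lambda\ge0$ be a supergradient at $C$. A tariff with data demand $D$ earns at most $\Pi^{\rm CR}(D)\le\Pi^{\rm CR}(C)+\lambda(D-C)$. Thus $\Gamma(\lambda)\le\Pi^{\rm CR}(C)-\lambda C$, and
$$\mathbb E[R(a)]/\gamma\le\Gamma(\lambda)+\lambda C\le\Pi^{\rm CR}(C).\qquad\blacksquare$$

## Appendix B: Proof of Theorem 1

We use the following fact.

**(F)** If $h$ is convex and strictly increasing and $\Delta\ge0$, then $y\mapsto h^{-1}(h(y)+\Delta)$ is nondecreasing and 1-Lipschitz.

This holds because the image of $y$ lies to the right of $y$, where $h$ is at least as steep.

It suffices to treat $H>1$, since $f(H)\to1$ as $H\downarrow1$. Write $f=f(H)$ and $\alpha_0=1/(fH)$. By (2), $\alpha_0=e^{1-f}$. Fix $\lambda\ge0$ and a feasible deterministic mechanism $(q(c),a(c))$.

**Step 1: A common price function.** Let $\mathcal M$ be the convex hull of the mechanism's outcomes and $(0,0)$. Let $I$ be its interval of $q$-values. For $q\in I$, define
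$$P_c(q)=\inf\{c\cdot a:(q,a)\in\mathcal M\},\qquad T_c(q)=Y_c(P_c(q)),\qquad T(q)=\sup_cT_c(q).$$
The function $P_c$ is convex, nonnegative, and zero at $0$, so it is nondecreasing. The IC and IR inequalities extend to $\mathcal M$. Hence $P_c(q(c))=c\cdot a(c)$, and the concave function $q-P_c(q)$ is maximized at $q(c)$. It follows that
$$0\le P_c(q')-P_c(q)\le q'-q\quad(q\le q'\le q(c)),\qquad T_c(q(c))\ge R(a(c)).\tag{3}$$

For any types $c,c'$, the dispersion bound gives $\mu>0$ with $\mu c\le c'\le H\mu c$ coordinatewise. Thus $P_{c'}\le H\mu P_c$ and $Y_{c'}(b)\le Y_c(b/\mu)$. By concavity, $T_{c'}\le Y_c(HP_c)\le HT_c$. Therefore
$$T_c\le T\le HT_c.\tag{4}$$

**Step 2: A family of tariffs.** Take a grid $0=q_0<\dots<q_n$ in $I$, and put $z_i=Z(q_i)$. Define
$$m_i=\max_{l\le i}\{T(q_l)-\lambda z_l\},\qquad V_i(\alpha)=\lambda z_i+\alpha m_i.$$
Then $0=m_0\le m_1\le\dots\le m_n$. Draw $\alpha\in[\alpha_0,1]$ with density $1/((f-1)\alpha)$, and post the tariff $(z_i,V_i(\alpha))$.

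Fix a type $c$, and let $i(\alpha)$ be its choice. Its expected margin is
$$\frac1{f-1}\int_{\alpha_0}^1m_{i(\alpha)}\,d\alpha.\tag{5}$$

**Step 3: A target plan.** Let $j$ maximize $T_c(q_i)-f\lambda z_i$ among indices with $q_i\le q(c)$. Put $W=T_c(q_j)$. For $i\le j$, (4) gives
$$T(q_i)-\lambda z_i\le[T_c(q_i)-f\lambda z_i]+(H-1)T_c(q_i)+(f-1)\lambda z_i.$$
Each of the three terms is largest at $i=j$. Hence $m_j\le HW-\lambda z_j$, and
$$V_j(\alpha_0)\le W/f+(1-\alpha_0)\lambda z_j.\tag{6}$$

**Step 4: The margin from one user.** Define
$$\pi(\alpha)=\min_{i\le j}\,h_c^{-1}\big(h_c(V_i(\alpha))+q_j-q_i\big).$$
This is the price at which plan $j$ would tie with the user's best plan among $0,\dots,j$. The minimizers are exactly those best plans.

By (F), the $i$-th function in the minimum is nondecreasing and $m_i$-Lipschitz in $\alpha$. Hence $\pi$ is Lipschitz, and wherever it is differentiable, $\pi'\le m_i$ for every minimizer $i$. If $i(\alpha)\le j$, then $i(\alpha)$ is a minimizer. Otherwise $m_{i(\alpha)}\ge m_i$ for all $i\le j$. In both cases, $\pi'(\alpha)\le m_{i(\alpha)}$.

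Since $V_i(1)\ge T_c(q_i)$, (3) gives, for every $i\le j$,
$$h_c(V_i(1))+q_j-q_i\ge P_c(q_i)+q_j-q_i\ge P_c(q_j)=h_c(W).$$
Thus $\pi(1)\ge W$. Taking $i=j$ gives $\pi(\alpha_0)\le V_j(\alpha_0)$. By (6) and $1-\alpha_0\le f-1$, the margin (5) is at least
$$\frac{\pi(1)-\pi(\alpha_0)}{f-1}\ge\frac{(1-1/f)W-(1-\alpha_0)\lambda z_j}{f-1}\ge\frac Wf-\lambda z_j.$$

**Step 5: Averaging.** Taking expectations over types gives
$$\Gamma(\lambda)\ge\mathbb E\Big[\max_{q_i\le q(c)}\{T_c(q_i)/f-\lambda Z(q_i)\}\Big].$$
The maximum is nonnegative and does not decrease when the grid is refined. Refine the grid toward a dense subset of $I$. By (3), $T_c$ is continuous on $[0,q(c)]$, so the limit is at least $R(a(c))/f-\lambda Z(q(c))$. Monotone convergence and Lemma 1 complete the proof. $\blacksquare$

## Appendix C: Proof of Theorem 2

We first record a standard bound.

**Lemma 2.** *Let $v$ take finitely many positive values, with $p\Pr[v\ge p]\le1$ for all $p$. If $(q(v),b(v))$ is IC and IR for payoffs $vq-b$, and $0\le q\le\bar q$, then $\mathbb E[b]\le\bar q$.*

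*Proof.* Order the values increasingly, and put $(0,0)$ before the first outcome. IC and IR give $\Delta q_j\ge0$ and $\Delta b_j\le v_j\Delta q_j$. Hence $\mathbb E[b]=\sum_j\Pr[v\ge v_j]\Delta b_j\le\sum_j\Delta q_j\le\bar q$. $\square$

**Step 1: The populations.** Fix $\delta>0$ and $n$. For $j=0,\dots,n-1$, let
$$\theta_j=e^{j\delta},\qquad\Pr[\theta\ge\theta_j]=1/\theta_j.\tag{7}$$
Then $\mathbb E[\theta]=1+(n-1)(1-e^{-\delta})$. Let $m>0$ be the smallest probability of a value.

Take $K=n$. For $i=1,\dots,n$, let $\phi^i_k=H$ if $1\le k<i$, and $\phi^i_k=1$ otherwise. For $i'>i$, the coordinates of $\phi^{i'}/\phi^i$ lie in $\{1,H\}$. So the dispersion is at most $H$.

Population $\sigma\in\{0,\dots,n-1\}$ pairs $\theta_j$ with $\phi^{i(j)}$, where $i(j)=1+((j+\sigma)\bmod n)$. Every type has $h_c(V)=V/\theta$.

These populations have different laws of $\phi$, so we pad them. Let $p_\sigma(i)$ be the probability of $\phi^i$ in population $\sigma$. For each $i$, add mass $2-p_\sigma(i)$ of type $(\theta_-,\phi^i)$, where $\theta_-=1/(2n)$. The total mass is now $2n$, and $\phi$ is uniform in every population. After normalization, (i) holds.

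We compute with the unnormalized masses, which multiplies all revenues by the same factor $2n$. For every $p$, the mass with $\theta\ge p$ is still at most $1/p$. This is all that the proof of Lemma 2 uses.

**Step 2: A mechanism that does not depend on $\sigma$.** In the average of the $n$ populations, $\theta$ and $\phi$ are independent. Every type has mass at least $m$ in some population. A mechanism that is feasible for all populations therefore has $q\le u(2nC/m)$.

We have $R(a)\le\phi\cdot a$. Applying Lemma 2 for each fixed $\phi$, with $b=\phi\cdot a$, shows that the average revenue is at most $u(2nC/m)$. The same bound then holds in at least one population.

**Step 3: A mechanism designed for $\sigma$.** Let $\eta=u(C)/(2+n\delta/f)$. Offer $(0,0)$ and the following $n$ options. Option $j$ requires $\eta\theta_j$ ads of advertiser $i(j)$ and gives
$$q_j=\eta\big(1+j\delta/f+\mathbb 1_{\{j\ge n-\sigma\}}\big)\le u(C).$$
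This menu is feasible. The user with valuation $\theta_j$ gets normalized payoff $q_j-\eta\ge0$ from option $j$.

Consider an option $l<j$, and put $\Delta=(j-l)\delta$. If $l<n-\sigma\le j$, then $q_l\le q_j-\eta$, so option $l$ is no better. Otherwise $i(l)<i(j)$, and switching to option $l$ loses
$$\eta\big(\Delta/f+He^{-\Delta}-1\big).$$
The bracket is minimized at $\Delta=\ln(fH)=f-1$, where it equals zero.

With ties broken upward, this user takes an option of index at least $j$ and yields at least $\eta\theta_j$. So in every population the optimal revenue is at least
$$u(C)\,\frac{n(1-e^{-\delta})}{2+n\delta/f}.$$

Choose $\delta$ small and then $n$ large, so that the fraction is close to $f$. Then choose $C$ large, so that $u(2nC/m)/u(C)$ is close to $1$. This proves (ii). A CR scheme has the same demand and revenue in all populations, which proves the last claim. $\blacksquare$

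## Appendix D: Proof of Theorem 3

In part (i), users care only about their total number of ads. We may therefore take $K=1$ and $\rho(x)=\max\{r:\sum_{k\ge1}a_k=x\}$. Revenue is then additively separable in both parts. Fix $\lambda\ge0$ and a feasible deterministic mechanism, and write $\Gamma=\Gamma(\lambda)$.

**Step 1: One-dimensional markets.** Let $v>0$ be random. Let $Y$ be continuous, concave, and nondecreasing, with $Y(0)=0$. In the market $(v,Y)$, an option $(q,b)\ge0$ gives payoff $q-b/v$ and margin $Y(b)-\lambda Z(q)$.

A *ladder* is a finite menu, starting at $(0,0)$, along which both $q$ and the margin strictly increase. Let $\Psi(v,Y)$ be the supremum of the expected margin over ladders, with ties broken upward.

**Lemma 3.** *Consider a measurable assignment of options, defined for almost every $v$. If it is IR and no type prefers the option of a lower type, then its expected margin is at most $\Psi(v,Y)$.*

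*Proof.* Let $g(v)$ be the margin. Take types $v_1<\dots<v_n$, and let option $0$ be $(0,0)$. Call an option a *record* if its margin exceeds all earlier margins. Keep a record only if every later record has a larger $q$. By IR, a positive margin requires $q>0$, so option $0$ is kept. The kept options form a ladder.

Let $j\ge1$ be a record. Let $i$ be the last record with the smallest $q$ among records of index at least $j$. Then $i$ is kept. Type $v_i$ weakly prefers option $i$ to option $j$, so
$$b_j-b_i\ge v_i(q_j-q_i)\ge v_j(q_j-q_i).$$
Hence $v_j$ weakly prefers option $i$ to option $j$, and therefore to every option of index below $j$. On the ladder, $v_j$ and all higher types choose an index of at least $j$. Each type $v$ thus yields at least $\max\{0,\max_{v_j\le v}g(v_j)\}$.

For each rational $t$, choose a countable subset of $\{g>t\}$ that has a point at or below each point of that set. Let the finite type sets increase to the union of these subsets. The lower bound then increases to at least $g(v)$, and monotone convergence applies. $\square$

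**Step 2: From ladders to credit tariffs.** Say that a user $c$ *covers* $(v,Y)$ if
$$h_c(Y(b'))-h_c(Y(b))\le(b'-b)/v\qquad\text{for all }b\le b'.$$
Post a ladder as the credit tariff $(Z(q_i),Y(b_i))$. If type $v$ chooses option $i$, a covering user weakly prefers plan $i$ to every smaller plan. It therefore yields at least the same margin. All other users yield a nonnegative margin.

With separable revenue, the credit that a user supplies at a given marginal cost is the sum of the supplies from its means of payment. Each supply grows when its cost $c_k$ falls, and the slope of $h_c$ is the inverse of the total supply curve. So adding a means of payment, or making one cheaper, weakly lowers this slope everywhere. In particular, each user covers $(\theta,\mathrm{id})$, and covers $(1/c_k,\rho)$ for each $k\ge1$.

**Step 3: Isolating some means of payment.** Let $R_J(a)$ be the revenue from the coordinates in a set $J$.

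**Lemma 4.** *Suppose that the type is a measurable function of independent variables $v$ and $\zeta$. For each fixed $\zeta$, suppose that all coordinates of $c$ are nonincreasing in $v$, and that $c_k=w_k/v$ for $k\in J$. Here $J$ and $w$ depend only on $\zeta$. Let $Y^\zeta(b)=\max\{R_J(a):\sum_{k\in J}w_ka_k\le b\}$. Then*
$$\mathbb E[R_J(a)-\lambda z]\le\mathbb E_\zeta[\Psi(v,Y^\zeta)].$$

*Proof.* Fix $\zeta$, and give type $v$ the option
$$\tilde q(v)=q(v)-\sum_{k\notin J}c_k(v)a_k(v),\qquad b(v)=\sum_{k\in J}w_ka_k(v).$$
Its payoff is unchanged, and IR gives $0\le\tilde q\le q$. For $v'<v$, IC and monotonicity give
$$\tilde q(v)-b(v)/v\ge q(v')-c(v)\cdot a(v')\ge\tilde q(v')-b(v')/v.$$
Also $Y^\zeta(b)-\lambda Z(\tilde q)\ge R_J(a)-\lambda z$. Apply Lemma 3 and average over $\zeta$. $\square$

**Step 4: Cash, and part (i).** Take $v=\theta$ and $J=\{0\}$. Generate $s$ from $\theta$ by the conditional quantile transform, and include $\varepsilon$ in $\zeta$. Alignment makes $s$ nondecreasing in $\theta$, so each $c_k=\varepsilon_k/s$ is nonincreasing. Lemma 4 and Step 2 give
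$$\mathbb E[a_0-\lambda z]\le\Psi(\theta,\mathrm{id})\le\Gamma.\tag{8}$$
In part (i), exchanging the roles of $\theta$ and $s$ gives $\mathbb E[\rho(a_1)-\lambda z]\le\Psi(s,\rho)\le\Gamma$. Adding the two bounds and applying Lemma 1 proves (i).

**Step 5: The favorite advertiser in part (ii).** Let $k^*$ minimize $\varepsilon_k$, and put $v=s/\varepsilon_{k^*}$. Let $G$ be the distribution function of $\ln\varepsilon_k$.

A log-concave density has a log-concave survival function. Hence $\Lambda=-\ln(1-G)$ is convex, and $\ln\varepsilon_{k^*}$ has the log-concave density $KG'(1-G)^{K-1}$. By (L) and alignment, we can generate $s$ from $v$, and then $\theta$ from $s$, by nondecreasing quantile transforms.

The index $k^*$ is uniform and independent of these variables. Given $y=\ln\varepsilon_{k^*}=\ln s-\ln v$, generate each other shock as
$$\ln\varepsilon_k=\psi_k(y):=\Lambda^{-1}(\Lambda(y)+E_k),$$
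where the $E_k$ are independent standard exponential variables. By (F), $\psi_k$ is nondecreasing and 1-Lipschitz. Thus $\ln c_k=\psi_k(\ln s-\ln v)-\ln s$ does not increase when $s$ and $v$ both weakly increase. Lemma 4 with $J=\{k^*\}$ and Step 2 give
$$\mathbb E[\rho(a_{k^*})-\lambda z]\le\Psi(v,\rho)\le\Gamma.\tag{9}$$

**Step 6: The other advertisers.** For a list $w$ of positive numbers, define
$$Y_w(b)=\max\Big\{\sum_i\rho(x_i):w\cdot x\le b\Big\},\qquad\Psi(w)=\Psi(s,Y_w).$$
Apply Lemma 4 with $v=s$, with $\varepsilon$ included in $\zeta$, and with $J$ the advertisers other than $k^*$. Writing $\varepsilon_{(1)}\le\dots\le\varepsilon_{(K)}$ for the ordered shocks, we get
$$\mathbb E[R_J(a)-\lambda z]\le\mathbb E[\Psi(\varepsilon_{(2)},\dots,\varepsilon_{(K)})].\tag{10}$$

We need three properties of $\Psi$.

*(a) Lowering or adding entries does not decrease $\Psi$.* These changes raise $Y_w$, so Lemma 3 applies.

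*(b) $\Psi(w)\Pr[\varepsilon\text{ dominates }w]\le\Gamma$.* Here $\varepsilon$ *dominates* $w$ if $\varepsilon_{k(i)}\le w_i$ for distinct indices $k(i)$. Such a user covers $(s,Y_w)$, and $\varepsilon$ is independent of $s$. So Step 2 applies.

*(c) $\Psi(w\cup w')\le\Psi(w)+\Psi(w')$.* Take a ladder for $w\cup w'$, and delete options that no $s>0$ chooses. Type $s$ then takes exactly the increments whose thresholds $t_i=\Delta b_i/\Delta q_i$ are at most $s$. By concavity, we can split $b_i=b_i'+b_i''$ so that both parts are nondecreasing in $i$ and
$$Y_{w\cup w'}(b_i)=Y_w(b_i')+Y_{w'}(b_i'').$$
Put $\Delta q_i'=\Delta b_i'/t_i$ and $\Delta q_i''=\Delta b_i''/t_i$. The thresholds are unchanged, so both resulting assignments are IC and IR. Since $Z(q')+Z(q'')\le Z(q'+q'')$, Lemma 3 gives (c).

**Step 7: Bounding (10).** Describe each entry by its rescaled quantile $KG(\ln\varepsilon)$. The shocks become the order statistics $U_1\le\dots\le U_K$ of $K$ uniform variables on $[0,K]$. By (a) and (c),
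$$\Psi(U_2,\dots,U_K)\le\sum_{j=2}^K\Psi(U_j)\mathbb 1_{\{U_j<j/4\}}+\Psi\big(\tfrac24,\tfrac34,\dots,\tfrac K4\big).\tag{11}$$

For a single entry $t$, property (b) gives $\Psi(t)\le\Gamma/(1-e^{-t})\le(1+1/t)\Gamma$. The density of $U_j$ at $t$ is at most $t^{j-1}/(j-1)!$. By Stirling's inequality, the sum in (11) has expectation at most
$$\Gamma\sum_{j\ge2}\frac{(j/4)^j}{j!}\Big(1+\frac4{j-1}\Big)\le\frac{5\Gamma}{\sqrt{4\pi}}\sum_{j\ge2}\Big(\frac e4\Big)^j\le2.1\,\Gamma.$$

Split the last list in (11) into at most eight lists $(t,t+2,t+4,\dots)$, where $t=j/4$ and $j=2,\dots,9$. Fix one of them. Let $N(y)$ count the $U_k\le y$, and define
$$X(y)=\exp\big(0.6\,(y-t-2N(y))\big).$$
While $N\le K/8$, its jump rate is $(K-N)/(K-y)\ge7/8$. Since $\frac78(1-e^{-1.2})>0.6$, the process $X$, stopped when $N$ exceeds $K/8$, is a nonnegative supermartingale.

If domination fails, then $N(t+2i)\le i$ for some $i\ge0$ with $t+2i\le K/4$. At that point, $N\le K/8$ and $X\ge1$. The maximal inequality bounds the failure probability by $X(0)=e^{-0.6t}$. By (b) and (c), the last term of (11) is at most
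$$\Gamma\sum_{j=2}^9\Big(1+\frac{20}{3j}\Big)\le20.2\,\Gamma.$$

Adding (8), (9), and (10) gives $\mathbb E[R(a)-3\lambda z]\le24.3\,\Gamma$. Hence $\mathbb E[R(a)/25-\lambda z]\le\Gamma$, and Lemma 1 proves (ii). $\blacksquare$

## Appendix E: Proof of Proposition 1

**Step 1: Part (i).** Let $\theta=1$. Let $\Phi=1/M$ with probability $1/M$ and $\Phi=1$ otherwise, where $M\ge2$. Users are aligned because $\theta$ is constant.

We have $h_c(V)=V/v$ with $v=1/\Phi$. Lemma 2 therefore gives $\Pi^{\rm CR}\le u(MC)$. Now sell $C$ units of data for either $u(C)$ in cash or $Mu(C)$ ads, and assign the ads to users with $\Phi=1/M$. This mechanism is IC and IR, and earns $(2-1/M)u(C)$. Let $C\to\infty$ and then $M\to\infty$.

**Step 2: Parts (ii) and (iii).** Let $\theta$ follow (7), and let $\Phi=\theta^\beta\ge1$. Then $h_c(V)=V/\theta$, so $\Pi^{\rm CR}\le u(C/m)$ by Lemma 2.

Give every type $C$ units of data. Charge type $\theta$ the cash amount $(1-1/\beta)\theta u(C)$ and $\theta^{1-\beta}u(C)/\beta$ ads. A user of type $\theta'$ who takes this outcome receives
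$$u(C)\,\theta\Big[\frac{\theta'}\theta-\Big(1-\frac1\beta\Big)-\frac1\beta\Big(\frac{\theta'}\theta\Big)^\beta\Big]\le0,$$
with equality at $\theta'=\theta$. The mechanism is thus IC and IR, and earns at least $(1-1/\beta)u(C)\mathbb E[\theta]$. Letting $C\to\infty$ and then $n\to\infty$ proves (ii).

For (iii), take $\beta=2$ and $(n-1)\delta=\frac12\ln H$. The dispersion is at most $H$, and $\mathbb E[\theta]\to1+\frac12\ln H$ as $n\to\infty$. $\blacksquare$

## Appendix F: Proof of Proposition 2

**Step 1: Part (i).** Theorem 1 with $H=1$ gives $\Pi^{\rm CR}=\Pi^{\rm OPT}$.

Given a CR scheme, average each type's outcome over the lottery. This yields a deterministic mechanism with finitely many outcomes. Replace each outcome $(q,a)$ by a plan of size $Z(q)$ with credit price $\max\{R(a'):\phi\cdot a'\le\phi\cdot a\}$. Because $\phi$ is common, every user's cost is unchanged. Ties have probability zero, so this single tariff earns at least as much and uses no more data.

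A user earns credit from an advertiser until the marginal credit $B-4Aa_k$ falls to $\Phi$, and only then pays cash. This gives $x^*$.

**Step 2: Part (ii).** Let $L=\ln(1+C)$ and $B=L\Phi$. Under SAR or SUR with any data plan and any linear reward, the first-order condition shows that type $\theta$ watches at most $\theta/\Phi$ ads. Each slot sells for at most $B$, so ad revenue is at most $L/2$. By IR and Jensen's inequality, cash revenue is at most $\mathbb E[u(z)]\le L$.

Now post one plan with $C$ units of data for $L^2/2$ credits. As $A\to0$, its cost in ad disutility tends to $L/2$. For $L>1$, the fraction of users who buy it tends to $1/2$, and its revenue tends to $L^2/4$. The limiting ratio is at least $L/6$, which is unbounded in $C$. $\blacksquare$
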